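# The Reduct as an Interior Operator: A Short Proof of Ferraris's Equivalences for Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris defined stable models of propositional theories, with or without aggregates, by a reduct that replaces false subformulas with ⊥. His main result is that this definition agrees with equilibrium logic on propositional theories, agrees with the earlier semantics on programs with nested expressions, and gives each aggregate the same meaning as its propositional translation. We derive all three claims, in their original generality, from one observation: taking the reduct amounts to taking interiors in a very simple topology. The proof is self-contained and requires no knowledge of topology.

## 1 Introduction

In answer set programming, the solutions of a problem are described as the stable models of a logic program [Gelfond and Lifschitz, 1988]. Ferraris [2005; 2008] extended stable models to arbitrary propositional theories and to aggregates. The main result of [Ferraris, 2008], which justifies his definition, is spread over several propositions and has three parts:

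1. For programs with nested expressions, his stable models are those of [Lifschitz *et al.*, 1999] (his Proposition 2).
2. For propositional theories, they are the equilibrium models of [Pearce, 1997] (his Propositions 3 and 4).
3. An aggregate means the same whether it is read as a primitive construct or as a conjunction of implications (his Proposition 12).

The original proofs compare reducts as formulas. They start with a lemma on distributing the reduct over conjunctions and disjunctions. Part 2 is then a five-case induction. Part 1 takes a second induction, an intermediate proposition and its corollary, and a quoted property of the older reduct. Part 3 takes an auxiliary class of "extended aggregates" and two more lemmas.

Our approach is to fix a candidate model $Y$ and look only at which subsets of $Y$ satisfy the reduct. Call a family of subsets of $Y$ *open* if it is empty or has $Y$ as a member. Our only lemma says that the reduct evaluates each connective or aggregate classically and then takes the interior. Part 2 follows because unions and intersections of open families are open. Parts 1 and 3 follow because the interior commutes with intersection.

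The original proof of part 2 was already short, and there we save only the distribution lemma and the case-by-case computation of reducts. The larger saving is that parts 1 and 3 become two instances of one equation, with no further lemmas. That equation also handles monotone and antimonotone aggregates, weight constraints with nonnegative weights, and negation-free programs in the sense of [Faber *et al.*, 2004].

Several ingredients are known. Interpreting intuitionistic formulas by open sets goes back to Tarski [1938]. It is a standard fact about the corresponding modal translations [McKinsey and Tarski, 1948] that no interior is needed at conjunctions and disjunctions. For a modal account of equilibrium models, see [Fariñas del Cerro and Herzig, 2011].

The closest work is the denotational semantics of Aguado *et al.* [2015], which builds on [Cabalar and Ferraris, 2007]. Our open families are their "total-closed" sets restricted to one $Y$, but they start from three-valued logic rather than from the reduct. Lee and Meng [2013] treat connectives and aggregates by a single clause, as we do, and their second-order definition evaluates each of them at two interpretations, as our interior does. Higuera Ruiz [2026] verifies in Lean that Ferraris's translation of an aggregate has this two-world meaning. What we add is the identification of the reduct with an interior operator, and the resulting common proof.

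Section 2 gives the definitions and statements for propositional theories, and Section 3 those for aggregates. All proofs are in Section 4.

## 2 Stable models of propositional theories

### 2.1 Definition

A *formula* is an atom or an expression $c(F_1,\dots,F_n)$, where $F_1,\dots,F_n$ are formulas and the *connective* $c$ is a symbol for an $n$-ary Boolean function. The formula is *propositional* if its connectives are among $\bot$ (with $n=0$), $\wedge$, $\vee$ and $\to$. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

A *theory* is a possibly infinite set of formulas. Sets of atoms serve as truth assignments, and $\models$ is classical satisfaction.

The *reduct* $F^Y$ of $F$ relative to a set $Y$ of atoms is $\bot$ if $Y\not\models F$. If $Y\models F$, it is given by

$$a^Y=a,\qquad c(F_1,\dots,F_n)^Y=c(F_1^Y,\dots,F_n^Y).$$

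For a theory $\Gamma$, let $\Gamma^Y=\{F^Y:F\in\Gamma\}$. The set $Y$ is a *stable model* of $\Gamma$ if it satisfies $\Gamma^Y$ and none of its proper subsets does.

### 2.2 Relationship with programs with nested expressions

A *nested expression* is built from atoms, $\bot$ and $\top$ using $\wedge$, $\vee$ and $\neg$. A *program with nested expressions* is a set $\Pi$ of rules $B\to H$ whose body $B$ and head $H$ are nested expressions.

Lifschitz *et al.* [1999] use a different reduct, which we write with a subscript. The expression $F_Y$ results from $F$ by replacing every outermost negation $\neg G$ with $\bot$ if $Y\models G$, and with $\top$ if not. The program $\Pi_Y$ consists of the rules $B_Y\to H_Y$ for $B\to H$ in $\Pi$. In their semantics, $Y$ is stable if it is a minimal model of $\Pi_Y$.

**Proposition 1.** *Let $\Pi$ be a program with nested expressions. For $X\subseteq Y$, we have $X\models\Pi^Y$ iff $Y\models\Pi$ and $X\models\Pi_Y$. The two reducts give $\Pi$ the same stable models.*

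### 2.3 Relationship with equilibrium logic

For sets of atoms $X\subseteq Y$, satisfaction in the logic of here-and-there is defined by five clauses:

- $(X,Y)\models a$ iff $a\in X$;
- $(X,Y)\not\models\bot$;
- $(X,Y)\models F\wedge G$ iff it satisfies both $F$ and $G$;
- $(X,Y)\models F\vee G$ iff it satisfies at least one of them;
- $(X,Y)\models F\to G$ iff $Y\models F\to G$ and, if $(X,Y)\models F$, then $(X,Y)\models G$.

The set $Y$ is an *equilibrium model* of $\Gamma$ if $(X,Y)$ satisfies all formulas of $\Gamma$ for $X=Y$ and for no other $X\subseteq Y$.

**Proposition 2.** *For a propositional formula $F$ and $X\subseteq Y$, we have $(X,Y)\models F$ iff $X\models F^Y$. The stable models of a propositional theory are exactly its equilibrium models.*

## 3 Aggregates

### 3.1 Syntax and semantics

An *aggregate* is an expression

$$op\langle\{F_1=w_1,\dots,F_n=w_n\}\rangle\prec N. \tag{1}$$

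Here the weights $w_i$ and the bound $N$ are real numbers, $op$ maps multisets of reals to $\mathbb R\cup\{\pm\infty\}$, and $\prec$ is a binary relation. The formulas $F_i$ may themselves contain aggregates.

Call $I\subseteq\{1,\dots,n\}$ *accepted* if $op(W_I)\prec N$, where $W_I$ is the multiset of the $w_i$ with $i\in I$, and *rejected* otherwise. We regard (1) as the formula $c(F_1,\dots,F_n)$, where $c$ is true exactly when the positions of its true arguments form an accepted set. Section 2.1 then gives precisely Ferraris's definitions of satisfaction, reduct and stable model for theories with aggregates.

### 3.2 Aggregates as propositional formulas

Ferraris translates (1) into

$$\bigwedge_{I\text{ rejected}}\Big(\bigwedge_{i\in I}F_i\to\bigvee_{i\notin I}F_i\Big). \tag{2}$$

Only the shape and the truth table of this formula will matter. A *rule form* of an aggregate $c(F_1,\dots,F_n)$ is a formula $\Phi(F_1,\dots,F_n)$ such that

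- $\Phi(x_1,\dots,x_n)$ is a conjunction of terms $Q$ or $P\to Q$, with $P$ and $Q$ built from $x_1,\dots,x_n,\top,\bot$ using $\wedge$ and $\vee$; and
- the truth table of $\Phi(x_1,\dots,x_n)$ is $c$.

**Proposition 3.** *Formula (2) is a rule form of (1). If $G$ is any rule form of an aggregate $A$, then*

*(a) $G$ and $A$ are classically equivalent;*

*(b) $G^Y$ and $A^Y$ are classically equivalent for every $Y$.*

*Replacing aggregates by their rule forms anywhere in a theory preserves its stable models.*

In particular, $A$ and $G$ are *strongly equivalent*: $\Gamma\cup\{A\}$ and $\Gamma\cup\{G\}$ have the same stable models for every $\Gamma$. Applying (2) from the innermost aggregates outward turns any theory with aggregates into a propositional theory with the same stable models.

Propositions 1–3 make up the main result. The next two propositions are by-products.

### 3.3 Monotone aggregates

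An aggregate is *monotone* if supersets of accepted sets are accepted, and *antimonotone* if subsets of accepted sets are accepted. The following combines Propositions 13 and 17 of [Ferraris, 2008]. The formulas in (c) are the translations of weight constraints from [Ferraris and Lifschitz, 2005].

**Proposition 4.** *Aggregate (1) is strongly equivalent to*

*(a) $\bigwedge_{I\text{ rejected}}\bigvee_{i\notin I}F_i$, if it is monotone;*

*(b) $\bigwedge_{I\text{ rejected}}\neg\bigwedge_{i\in I}F_i$, if it is antimonotone;*

*(c) $\bigvee_{I\text{ accepted}}\bigwedge_{i\in I}F_i$ or $\neg\bigvee_{I\text{ rejected}}\bigwedge_{i\in I}F_i$, if it is a sum with nonnegative weights and $\prec$ is $\ge$ or $\le$, respectively.*

### 3.4 Other formalisms

A *negation-free FLP-program* is a set $\Pi$ of rules $B\to H$, where $H$ is a disjunction of atoms and $B$ is a conjunction of aggregates whose formulas $F_i$ are conjunctions of atoms. For Faber *et al.* [2004], $Y$ is stable if it is a minimal model of the set of those rules of $\Pi$ whose bodies $Y$ satisfies.

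**Proposition 5.** *A negation-free FLP-program has the same stable models under this definition as under that of Section 2.1.*

Proposition 19 of [Ferraris, 2008] is worded so as to allow negative literals in the $F_i$, but its proof assumes atoms, and some restriction is needed. For the rule $sum\langle\{\neg p=1\}\rangle\le0\to p$, the set $\{p\}$ is stable according to Section 2.1. It is not stable according to the definition just given, because $\emptyset$ also satisfies the rule.

## 4 Proofs

Fix a set $Y$ of atoms, and let $\Omega$ be the family of all its subsets. For a formula or theory $F$, put

$$|F|=\{X\in\Omega: X\models F\},\qquad [F]=|F^Y|.$$

Thus $[\Gamma]=\bigcap_{F\in\Gamma}[F]$, and $Y$ is a stable model of $\Gamma$ iff $[\Gamma]=\{Y\}$. An empty intersection is $\Omega$.

Boolean functions act on subfamilies of $\Omega$ pointwise, so that $|c(F_1,\dots,F_n)|=c(|F_1|,\dots,|F_n|)$. For instance, $\wedge$ acts as $\cap$, $\vee$ as $\cup$, and $\to$ as $U\Rightarrow V=(\Omega\setminus U)\cup V$.

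The *interior* of $U\subseteq\Omega$ is

$$U^\circ=\begin{cases}U&\text{if }Y\in U,\\ \emptyset&\text{otherwise.}\end{cases}$$

We call $U$ *open* if $U^\circ=U$, that is, if $U$ is empty or $Y\in U$. (This is the particular point topology on $\Omega$.) Three facts are immediate:

- **(O1)** Unions and intersections of open families are open.
- **(O2)** $\bigcap_j U_j^\circ=(\bigcap_j U_j)^\circ$. Both sides are $\bigcap_jU_j$ if $Y$ belongs to every $U_j$, and are empty otherwise.
- **(O3)** $U^\circ=\{Y\}$ iff $U=\{Y\}$.

**Lemma 1.** *For any formula $F$, we have $Y\in[F]$ if $Y\models F$, and $[F]=\emptyset$ otherwise. For any connective $c$,*

$$[c(F_1,\dots,F_n)]=c([F_1],\dots,[F_n])^\circ. \tag{3}$$

*Proof.* If $Y\not\models F$ then $F^Y=\bot$. If $Y\models F$ then $Y\models F^Y$, since the reduct only replaces subformulas that are false in $Y$ by $\bot$. This proves the first claim.

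Applying it to the $F_i$, we see that $Y$ belongs to the family $c([F_1],\dots,[F_n])=|c(F_1^Y,\dots,F_n^Y)|$ iff $Y\models c(F_1,\dots,F_n)$. If this holds, both sides of (3) equal that family. If it fails, both are empty. ∎

In particular every $[F]$ is open, so by (O1) the interior in (3) can be dropped for $\wedge$ and $\vee$. Also $[a]=|a|$, since either $a^Y=a$ or both families are empty. Hence

$$\begin{gathered}{}[a]=|a|,\qquad[\bot]=\emptyset,\qquad[F\wedge G]=[F]\cap[G],\\ [F\vee G]=[F]\cup[G],\qquad[F\to G]=([F]\Rightarrow[G])^\circ.\end{gathered} \tag{4}$$

By (4) and (O2), any set or conjunction $R$ of implications $B_j\to H_j$ satisfies

$$[R]=\Big(\bigcap_j\big([B_j]\Rightarrow[H_j]\big)\Big)^\circ. \tag{5}$$

### 4.1 Proof of Proposition 2

A set $X$ belongs to $([F]\Rightarrow[G])^\circ$ iff both $X$ and $Y$ belong to $[F]\Rightarrow[G]$. By Lemma 1, the condition on $Y$ says that $Y\models F\to G$. So the five equations (4) are the five clauses of Section 2.3, with $X\in[F]$ in place of $(X,Y)\models F$. These clauses are a recursive definition, so the two relations coincide. Being a stable model of $\Gamma$ and being an equilibrium model of $\Gamma$ therefore both mean $[\Gamma]=\{Y\}$. ∎

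### 4.2 Proof of Proposition 1

By Lemma 1, the family $[\neg G]=(\Omega\setminus[G])^\circ$ is $\emptyset$ if $Y\models G$, and $\Omega$ otherwise. So $[F]=|F_Y|$ holds for negations, as it does for atoms and $\bot$. Both sides turn $\wedge$ and $\vee$ into $\cap$ and $\cup$, so it holds for all nested expressions. Now (5) reads

$$[\Pi]=|\Pi_Y|^\circ.$$

By (O3), the two notions of a stable model agree. The equation also gives the first claim, because $Y\in|\Pi_Y|$ iff $Y\in[\Pi]$ iff $Y\models\Pi$. ∎

### 4.3 Proof of Proposition 3

The implication $\bigwedge_{i\in I}x_i\to\bigvee_{i\notin I}x_i$ is false exactly when the true variables are those indexed by $I$. So (2) is a rule form of (1).

Let $G=\Phi(F_1,\dots,F_n)$ be any rule form of $A=c(F_1,\dots,F_n)$. Claim (a) holds because $\Phi$ has truth table $c$.

For (b), we may read a term $Q$ as $\top\to Q$, since $[\top]=\Omega$ and $[\top\to F]=[F]^\circ=[F]$. By (4), each antecedent or consequent $P$ in $\Phi$ satisfies $[P(F_1,\dots,F_n)]=P([F_1],\dots,[F_n])$. Hence (5) and (3) give

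$$[G]=\Phi([F_1],\dots,[F_n])^\circ=c([F_1],\dots,[F_n])^\circ=[A].$$

So $G^Y$ and $A^Y$ agree on all subsets of $Y$. They contain only atoms from $Y$, so they are classically equivalent.

Finally, by (3), the family of a compound formula is determined by its connective and the families of its arguments. Replacing aggregates by rule forms at any depth in $\Gamma$ therefore leaves $[\Gamma]$ unchanged, for every $Y$. ∎

This completes the proof of the main result.

### 4.4 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* All four formulas have the shape of a rule form, so by Proposition 3 it suffices to check their truth tables. Let $J$ be the set of positions of the true arguments.

The formula in (a) is false iff $J$ has a rejected superset. The first formula in (c) is false iff $J$ has no accepted subset. For a monotone aggregate, each condition says that $J$ is rejected.

The other two formulas are false iff $J$ has a rejected subset. For an antimonotone aggregate, this again says that $J$ is rejected.

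Lastly, a sum with nonnegative weights is monotone for $\ge$ and antimonotone for $\le$. ∎

*Proof of Proposition 5.* By (4), $[F]=|F|$ for every conjunction or disjunction of atoms. So $[A]=|A|^\circ$ for each aggregate $A$ of $\Pi$ by (3), and $[B]=|B|^\circ$ for each body by (O2). The family $[B]\Rightarrow[H]$ is therefore $|B\to H|$ if $Y\models B$, and $\Omega$ otherwise. By (5),

$$[\Pi]=\big|\{B\to H\in\Pi: Y\models B\}\big|^\circ,$$

and (O3) finishes the proof. ∎

## 5 Conclusions

On the subsets of a candidate model, Ferraris's reduct is classical evaluation with an interior taken at every step. The logic of here-and-there omits the interiors that have no effect. The reduct for nested expressions and the propositional translation of aggregates both rest on moving an interior across an intersection. We have not revisited the other results of [Ferraris, 2008], such as those on splitting, completion and complexity.

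## References

[Aguado *et al.*, 2015] F. Aguado, P. Cabalar, D. Pearce, G. Pérez, and C. Vidal. A denotational semantics for equilibrium logic. *Theory and Practice of Logic Programming*, 15(4–5):620–634, 2015.

[Cabalar and Ferraris, 2007] P. Cabalar and P. Ferraris. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming*, 7(6):745–759, 2007.

[Faber *et al.*, 2004] W. Faber, N. Leone, and G. Pfeifer. Recursive aggregates in disjunctive logic programs: Semantics and complexity. In *Proc. JELIA*, 2004.

[Fariñas del Cerro and Herzig, 2011] L. Fariñas del Cerro and A. Herzig. The modal logic of equilibrium models. In *Frontiers of Combining Systems*. Springer, 2011.

[Ferraris, 2005] P. Ferraris. Answer sets for propositional theories. In *Proc. LPNMR*, pages 119–131, 2005.

[Ferraris, 2008] P. Ferraris. Logic programs with propositional connectives and aggregates. arXiv:0812.1462, 2008.

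[Ferraris and Lifschitz, 2005] P. Ferraris and V. Lifschitz. Weight constraints as nested expressions. *Theory and Practice of Logic Programming*, 5:45–74, 2005.

[Gelfond and Lifschitz, 1988] M. Gelfond and V. Lifschitz. The stable model semantics for logic programming. In *Proc. ICLP/SLP*, pages 1070–1080, 1988.

[Higuera Ruiz, 2026] N. Higuera Ruiz. LeanASP: An executable and cross-checked formalisation of the stable-model semantics in Lean 4. arXiv:2612.15324, 2026.

[Lee and Meng, 2013] J. Lee and Y. Meng. Two new definitions of stable models of logic programs with generalized quantifiers. arXiv:1301.1393, 2013.

[Lifschitz *et al.*, 1999] V. Lifschitz, L. R. Tang, and H. Turner. Nested expressions in logic programs. *Annals of Mathematics and Artificial Intelligence*, 25:369–389, 1999.

[McKinsey and Tarski, 1948] J. C. C. McKinsey and A. Tarski. Some theorems about the sentential calculi of Lewis and Heyting. *Journal of Symbolic Logic*, 13:1–15, 1948.

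[Pearce, 1997] D. Pearce. A new logical characterization of stable models and answer sets. In *Non-Monotonic Extensions of Logic Programming*, LNAI 1216, pages 57–70. Springer, 1997.

[Tarski, 1938] A. Tarski. Der Aussagenkalkül und die Topologie. *Fundamenta Mathematicae*, 31:103–134, 1938.
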